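\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Problem}{Problem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\sgn}{\operatorname{sgn}}
\title{\bf Backward Linear-Quadratic Mean Field Games: The Exact Reach of Decentralized Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper asks how small the Nash error of a backward linear-quadratic mean field game can be when each agent observes only its own noise and its own state. As in the model of Si and Shi, the terminal values are i.i.d.\ but may depend on all the noises. We first show that, if the control coefficient does not vanish identically near the terminal time, the closure of the controls generated by well-posed feedback laws is exactly the space of controls adapted to the intrinsic filtration of Hoover and Keisler. Then, under a monotonicity condition and for large $N$, we determine the least Nash error up to constant factors. It is zero for generic terminal data with a given atomless law. It is always $O(1/N)$ when the martingale integrands carry a common weight. In the scalar case we compute its worst value up to $O(N^{-1/2})$, and this value does not tend to zero when the weights differ. Finally, we give three examples with standard Gaussian terminal values whose least errors are of order $1/N$, zero, and at least $0.09$.

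\section{Introduction}

A {\it mean field game} (MFG) replaces a game among $N$ weakly coupled agents by a limiting problem whose solution each agent can use on its own. The limit can be found by a fixed point argument \cite{HCM}, or by the direct method, which solves the $N$-agent game first \cite{HZ,LL}. The resulting strategy is judged by its Nash error, the largest gain available from a unilateral deviation. For forward {\it linear-quadratic} (LQ) games, the customary bound $O(N^{-1/2})$ has been improved to $O(1/N)$ \cite{HY,Liu}.

When the terminal state is prescribed, the dynamics become a {\it backward stochastic differential equation} (BSDE) \cite{PP}. LQ control of BSDEs was solved in \cite{LZ}, and backward MFGs were studied in \cite{DHW,HWW}. Si and Shi \cite{SS1} applied the direct method to a model with two distinctive features. The i.i.d.\ terminal values $\xi_i$ may depend on all the noises $W_j$, and the integrand $z_{ij}$ is charged with a weight $S_j$ that depends on the noise. Their Theorem 4.1 gives Nash error $O(N^{-1/2})$ for a feedback of the agent's state and of an auxiliary process driven by all the $W_j$. The agent can compute this process if $\xi_i$ depends on $W_i$ alone, which is the setting of \cite{SS2}. In general it is not clear what the agent can learn from its state, or what error is possible.

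This question is specific to backward systems. With uncoupled forward dynamics and locally known initial data, a state tells its owner nothing new. A backward state is a conditional expectation, under full information, of the terminal value and of the agent's own future controls. By committing to react later, the agent changes what its state reveals now. But feedback with memory gives a BSDE with a time-delayed generator, which can have no solution or many, even when it is linear \cite{DI}. The difficulty is to extract information without losing well-posedness.

Our contributions are as follows.
\begin{itemize}
\item We characterize the reach of feedback. Let $\G^i$ be the $\sigma$-field obtained from $(W_i,\xi_i)$ by repeatedly taking functions and conditional expectations. Every well-posed law generates a $\G^i$-measurable control. If the control coefficient does not vanish identically near $T$, then every adapted $\G^i$-measurable control is a limit of such controls (Theorem \ref{T:reach}). This holds in every dimension and involves no smallness condition.
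\item Under an additional monotonicity condition and for large $N$, the least Nash error is comparable to the squared distance from the centralized equilibrium to these controls (Theorem \ref{T:error}). It is zero for generic terminal data with a given atomless law (Theorem \ref{T:generic}). In the scalar case its worst value is an explicit quantity up to $O(N^{-1/2})$ (Theorem \ref{T:worst}). If the $S_j$ differ, no decentralized feedback can then achieve a vanishing error for all the data allowed in \cite{SS1}.
\item All these regimes occur in variants of the numerical example of \cite{SS1}. In particular, an arbitrarily small change of its terminal values, preserving their joint law, lowers the least error from order $1/N$ to zero. Passive observation of the state does not give this improvement.
\end{itemize}

Several ideas are borrowed. Iterated conditional expectations and the intrinsic filtration are due to Hoover and Keisler \cite{HK,Hoover}; see also \cite{BPSZ}. Our restriction on feedback follows the coupling argument of Yamada and Watanabe \cite{YW}. Probing a system in order to learn about it is the idea of dual control \cite{Feldbaum}. Chambers and Lambert \cite{CL} elicit higher-order forecasts from an expert by randomized protocols. Here there are no reports: the forecasts must be read from a state that also anticipates the use made of them, a circularity known in monetary policy \cite{BW}. We resolve it by splitting each reading into many parts of small influence, in the spirit of Abreu and Matsushima \cite{AM}. To our knowledge, the controls attainable by feedback in a BSDE have not been characterized before.

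Section 2 states the problem. Section 3 characterizes and constructs the decentralized strategies. Section 4 treats their Nash error, Section 5 contains the examples, and Section 6 concludes.

\section{Problem formulation}

Let $W=(W_1,\ldots,W_N)$ be the canonical Brownian motion on $[0,T]$, let $\{\F_t\}$ be its augmented filtration, and put $\E_t=\E[\,\cdot\mid\F_t]$. All $\sigma$-fields are completed. We write $\|\cdot\|$ for the $L^2$ norm of a random variable or process, $(y,y')=\E\int_0^T\langle y,y'\rangle dt$, and $y^{(N)}=\frac1N\sum_iy_i$. We set $\sgn0=1$. The centralized control set is $\U^c=L^2_{\F}(0,T;\R^k)$, and $\U_i^d$ consists of its elements adapted to $W_i$.

Following \cite{SS1}, agent $\mathcal A_i$ has the $\R^n$-valued state
\begin{equation}\label{state}
dx_i=(Ax_i+Bu_i)dt+\sum_{j=1}^Nz_{ij}dW_j,\qquad x_i(T)=\xi_i,
\end{equation}
and the cost
\begin{equation}\label{cost}
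\begin{aligned}
\mathcal J_i(u)=\frac12\E\bigg[&\int_0^T\Big(|x_i-\Gamma_1x^{(N)}-\eta_1|_Q^2+|u_i|_R^2+\sum_{j=1}^N|z_{ij}|_{S_j}^2\Big)dt\\
&+|x_i(0)-\Gamma_0x^{(N)}(0)-\eta_0|_G^2\bigg],
\end{aligned}
\end{equation}
where $|y|_Q^2=\langle Qy,y\rangle$. Let $\dot\Phi=-\Phi A$, $\Phi(T)=I_n$, and $b=\Phi B$. Then (\ref{state}) is equivalent to $\Phi(t)x_i(t)=\E_t[\xi_i-\int_t^Tbu_i\,ds]$.

A {\it feedback law} is a Borel map $\phi(t,w,x)\in\R^k$ of time, a real continuous path $w$ and an $\R^n$-valued continuous path $x$, which depends only on the paths up to time $t$. Consider any filtered probability space with a real Brownian motion $w$ and a square-integrable terminal value $\zeta$. A {\it closed-loop solution} for $(w,\zeta)$ is a continuous adapted process $x$ such that
\begin{equation}\label{closed}
u=\phi(\cdot,w,x)\in L^2,\qquad \Phi(t)x(t)=\E_t\Big[\zeta-\int_t^Tbu\,ds\Big],\quad t\in[0,T].
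\end{equation}

\begin{Definition}\label{D:wp}
Write $\xi_i=\Xi_i(W)$ with $\Xi_i$ Borel. A law is well posed for $\mathcal A_i$ if it has a closed-loop solution for $(W_i,\xi_i)$ and pathwise uniqueness holds: on every filtered space with an $N$-dimensional Brownian motion $W'$, it has at most one solution for $(W_i',\Xi_i(W'))$. The set of controls generated by well-posed laws is denoted by $\U_i^f$.
\end{Definition}

No regularity of $\phi$ is required. The set $\U_i^f$ contains $\U_i^d$, and also the controls generated by laws that are uniformly Lipschitz in the current state and have a square-integrable free term.

A deviation by one agent does not affect the closed-loop equations of the others. We therefore define the Nash error, against centralized deviations as in \cite[Theorem 4.1]{SS1}, by
$$
\mathcal E(u)=\max_{1\le i\le N}\Big\{\mathcal J_i(u)-\inf_{v\in\U^c}\mathcal J_i(v;u_{-i})\Big\}.
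$$

\begin{Problem}\label{P1}
Describe the closure of $\U_i^f$ in $\U^c$.
\end{Problem}

\begin{Problem}\label{P2}
Determine the least Nash error
$$
\epsilon_N(\xi)=\inf\{\mathcal E(u):u_i\in\U_i^f,\ i=1,\ldots,N\}.
$$
\end{Problem}

We use the following assumptions.

\begin{Assumption}\label{A1}
All coefficients are deterministic. The functions $A,B,\Gamma_1,Q,R,S_j$ are bounded, uniformly in $j$, and $\eta_1\in L^2$. The weights are symmetric, with $Q,S_j,G\ge0$ and $R\ge r_0I_k$ for some $r_0>0$.
\end{Assumption}

\begin{Assumption}\label{A2}
The $\xi_i$ are $\F_T$-measurable and i.i.d., with $\E|\xi_i|^2\le c_0$.
\end{Assumption}

\begin{Assumption}\label{A3}
$\int_\tau^T|B(t)|dt>0$ for every $\tau<T$.
\end{Assumption}

\begin{Assumption}\label{A4}
The symmetric parts of $Q(t)(I_n-\Gamma_1(t))$ and $G(I_n-\Gamma_0)$ are positive semi-definite.
\end{Assumption}

The first two are those of \cite{SS1}, with uniform bounds. The last is used only in Sections 4 and 5. Positive constants $c,C,N_0$ depend on the coefficients and on $c_0$, but not on $N$ or $\xi$.

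\section{Design of the decentralized strategies}

Fix $i$ and $\xi_i\in L^2(\F_T;\R^n)$, and let Assumption \ref{A1} hold. The {\it intrinsic $\sigma$-field} $\G^i$ is the smallest $\sigma$-field such that $W_i$ and $\xi_i$ are $\G^i$-measurable and $L^2(\G^i)$ is invariant under every $\E_t$. The intrinsic filtration is $\{\G^i\cap\F_t\}$. Put
$$
\U_i^g=\{u\in\U^c: u(t)\text{ is $\G^i$-measurable for a.e.\ }t\}.
$$
Since $\E_t$ is self-adjoint and leaves $L^2(\G^i)$ invariant, it commutes with $\E[\,\cdot\mid\G^i]$. Hence $u(t)\mapsto\E[u(t)\mid\G^i]$ is the orthogonal projection of $\U^c$ onto $\U_i^g$.

We first show what feedback cannot do.

\begin{Proposition}\label{P:upper}
$\U_i^f\subset\U_i^g$.
\end{Proposition}

\begin{proof}
On the product of two copies of Wiener space, take the coupling $\bar{\mathbb P}$ that is conditionally independent given $\G^i$, and the filtration $\bar\F_t=\F_t\otimes\F_t$. Denote the two copies of a variable $X$ by $X^1,X^2$. Thus
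$$
\bar\E[X^1Y^2]=\E\big[X\,\E[Y\mid\G^i]\big],\qquad
\bar\E|X^1-X^2|^2=2\big\|X-\E[X\mid\G^i]\big\|^2 .
$$
In particular, $X^1=X^2$ if and only if $X$ is $\G^i$-measurable.

Let $Y,Z$ be bounded and $\F_t$-measurable. Then $\E[Y\mid\G^i]$ is $\F_t$-measurable, so $\bar\E[X^1Z^1Y^2]=\bar\E[(\E_tX)^1Z^1Y^2]$. Therefore $\bar\E[X^1\mid\bar\F_t]=(\E_tX)^1$, and likewise for the second copy. Martingales thus lift to martingales, and the first copy of $W$ is an $\{\bar\F_t\}$-Brownian motion.

Let $x$ be the solution for a well-posed law, with control $u$. The two copies of $(W_i,\xi_i)$ agree, so $x^1$ and $x^2$ solve (\ref{closed}) with the same data. Pathwise uniqueness gives $x^1=x^2$. Hence $u^1=u^2$ and $u\in\U_i^g$.
\end{proof}

The converse needs a concrete description of $\U_i^g$. A {\it chain of forecasts} is a finite sequence $\theta_1,\ldots,\theta_m$ of the form
\begin{equation}\label{chain}
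\theta_l=\E_{t_l}X_l,\qquad X_l=\langle q_l,\xi_i\rangle+\beta_lW_i(t_l)+f_l(\theta_1,\ldots,\theta_{l-1}),
\end{equation}
where $t_l\in[0,T)$, $q_l\in\R^n$, $\beta_l\in\R$, and $f_l$ is Lipschitz. The times $t_l$ need not be ordered.

\begin{Lemma}\label{L:chain}
Consider the controls $\sum_{l=1}^mv_l(t)\theta_l$, where $(\theta_l)$ is a chain and each $v_l$ is deterministic, bounded, $\R^k$-valued and zero on $[0,t_l]$. These controls are dense in $\U_i^g$.
\end{Lemma}

\begin{proof}
Let $\mathcal C$ be the set of variables that occur in some chain. By induction, $\mathcal C\subset L^2(\G^i)$. Chains can be concatenated and extended. Hence $\mathcal C$ is stable under Lipschitz functions of finitely many elements, and under $\E_t$ for $t<T$. Its closure is therefore $L^2(\sigma(\mathcal C))$, and this space is invariant under every $\E_t$. It contains $W_i(t)$ and the components of $\E_t\xi_i$ for $t<T$, and also for $t=T$ by continuity. By minimality, $\sigma(\mathcal C)=\G^i$.

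Replacing a control on each interval of a fine grid by its average over the preceding interval approximates it in $L^2$. So every element of $\U_i^g$ is a limit of finite sums of terms $\mathbf 1_{(s,s']}(t)\,vX$, with $v\in\R^k$ and $X\in L^2(\G^i\cap\F_s)$. Such an $X$ is a limit of variables $\E_s\theta$ with $\theta\in\mathcal C$, and each of these occurs in a chain with time $s$.
\end{proof}

The next two lemmas hold on any filtered probability space. They replace the smallness conditions usually imposed on time-delayed generators.

\begin{Lemma}\label{L:mart}
Let $(X_j)_{j=0}^L$ be a real square-integrable martingale with increments $d_j$. If $\varrho\ge0$ and
$$
|X_L|\le\frac12\sum_{j=1}^L|d_j|+\varrho\quad\text{a.s.},
$$
then $\|X_L\|\le2\cdot9^L\|\varrho\|$.
\end{Lemma}

\begin{proof}
Put $Z_j=|X_j|-\frac12\sum_{r\le j}|d_r|$. Then $Z_j\ge Z_{j-1}+\sgn(X_{j-1})d_j-\frac12|d_j|$. Considering the two signs of $d$ gives
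$$
\big(z+d-\tfrac12|d|\big)^+\ge\tfrac13z+\tfrac12d,\qquad z\ge0,\ d\in\R.
$$
Hence the conditional expectation of $Z_j^+$ at step $j-1$ is at least $\frac13Z_{j-1}^+$. Since $Z_L^+\le\varrho$, we obtain $\|Z_j^+\|\le3^L\|\varrho\|$ for all $j$. Moreover,
$$
|X_j|\le Z_j^++\tfrac12|X_j|+\sum_{r<j}|X_r|.
$$
Induction on $j$ now gives $\|X_j\|\le2\cdot3^{L+j}\|\varrho\|$.
\end{proof}

\begin{Lemma}\label{L:fix}
Let $[s_j,s_j']$, $1\le j\le J$, be non-overlapping subintervals of $[0,T]$, and put $\Delta_j=\E_{s_j'}-\E_{s_j}$. Suppose that $F:L^2(\F_T)\to L^2(\F_T)$ satisfies
$$
|F(Y)-F(Y')|\le\frac12\sum_{j=1}^J|\Delta_j(Y-Y')|\quad\text{a.s.}
$$
Then $F$ has a unique fixed point $Y$, and for every $Y'$,
$$
\|Y-Y'\|\le C_J\|Y'-F(Y')\|,\qquad C_J=2\cdot9^{2J}.
$$
\end{Lemma}

\begin{proof}
For $\lambda\in[0,1]$, put $F_\lambda=\mathrm{Id}-\lambda F$. Apply Lemma \ref{L:mart} to $\E_t(Y-Y')$, sampled at the $2J$ endpoints and at $T$. This gives, for arbitrary $Y,Y'$,
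$$
\|Y-Y'\|\le C_J\|F_\lambda(Y)-F_\lambda(Y')\|.
$$
Uniqueness and the estimate follow. For existence we use continuation, as in \cite{HP}. The map $F$ is $J/2$-Lipschitz in $L^2$. If $F_\lambda$ is onto and $0<\delta\le1/(JC_J)$, then $Y\mapsto F_\lambda^{-1}(Z+\delta F(Y))$ is a contraction for every $Z$. So $F_{\lambda+\delta}$ is onto. Starting from $\lambda=0$, we reach $\lambda=1$.
\end{proof}

We can now construct the feedback. To learn $\theta_l=\E_{t_l}X_l$, the agent tosses coins just after $t_l$, using its own noise. It commits to a final control proportional to the sum of the coins times $X_l$. At each toss, its state then moves by a known multiple of $\theta_l$.

\begin{Proposition}\label{P:lower}
Let Assumption \ref{A3} hold, and let $u^\circ\in\U_i^g$ and $\delta>0$. There is a law, well posed for every square-integrable terminal value, whose control for $(W_i,\xi_i)$ satisfies $\|u-u^\circ\|<\delta$. It uses finitely many samples of the state and is Lipschitz in them.
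\end{Proposition}

\begin{proof}
By Lemma \ref{L:chain}, we may take $u^\circ=\sum_{l=1}^mv_l\theta_l$. After a further small change of the $v_l$, there are $h_0>0$ and $\tau\in(\max_lt_l+h_0,T)$ such that all $v_l$ vanish on $[\tau,T]$ and on $\bigcup_r[t_r,t_r+h_0]$.

{\it Step 1: The law.} By Assumption \ref{A3}, there is a bounded deterministic $v_*$, supported in $(\tau,T]$, such that $e=\int_0^Tbv_*dt$ is a unit vector. Put $\alpha_l=\langle e,\int_0^Tbv_l\,dt\rangle$. Let $\ell$ bound the Lipschitz constants of all $f_l$ in each variable. Choose $\gamma_m,\ldots,\gamma_1>0$, in this order, so that
\begin{equation}\label{gain}
|\alpha_l|+\ell\sum_{r>l}\gamma_r\le\tfrac12\gamma_l.
\end{equation}
Multiplying all $\gamma_l$ by a common factor larger than one, chosen outside a countable set, we also arrange that
\begin{equation}\label{irr}
1+\sum_l\gamma_l\nu_l\langle q_l,e\rangle\ne0\qquad\text{for all }\nu\in\mathbb Q^m.
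\end{equation}

Fix an integer $K\ge1$. For $1\le l\le m$ and $1\le j\le K$, put $s_{lj}=t_l+((l-1)K+j-1)h$. For small $h>0$, the windows $[s_{lj},s_{lj}+h]$ do not overlap and lie in $[t_l,t_l+h_0]$. From the path $w$, define
$$
c_{lj}=\sgn\big(w(s_{lj}+h)-w(s_{lj})\big),\qquad \chi_l=\frac{\gamma_l}K\sum_jc_{lj},\qquad q=\sum_l\chi_lq_l,
$$
$$
\Theta(\vartheta)=\sum_l\chi_l\big(\beta_lw(t_l)+f_l(\vartheta_1,\ldots,\vartheta_{l-1})\big),\qquad\vartheta\in\R^m.
$$
With $y=\Phi x$, the law is
\begin{align}
\hat\theta_l&=\frac1{\gamma_l}\sum_jc_{lj}\big\langle e,y(s_{lj}+h)-y(s_{lj})\big\rangle,\label{read}\\
\psi&=\frac{\langle q,y(\tau)\rangle+\Theta(\hat\theta)}{1+\langle q,e\rangle},\label{psi}\\
u(t)&=\sum_lv_l(t)\hat\theta_l-v_*(t)\psi.\label{law}
\end{align}
The denominator in (\ref{psi}) takes finitely many values, all nonzero by (\ref{irr}). The supports of $v_l$ and $v_*$ make the law nonanticipative.

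{\it Step 2: Well-posedness.} Consider any filtered space with data $(w,\zeta)$. Put
$$
\Delta_{lj}=\E_{s_{lj}+h}-\E_{s_{lj}},\qquad\rho_l(Y)=\frac1{\gamma_l}\sum_jc_{lj}\Delta_{lj}Y.
$$
Given a closed-loop solution, let
$$
Y=\Big\langle e,\zeta-\int_0^Tbu\,dt\Big\rangle=\langle e,\zeta\rangle-\sum_l\alpha_l\hat\theta_l+\psi.
$$
By (\ref{closed}), $\langle e,y(t)-\int_0^tbu\,ds\rangle=\E_tY$, and $u$ vanishes on the windows. Also $y(\tau)=\E_\tau\zeta+\psi e$. Hence (\ref{read}) and (\ref{psi}) become
\begin{equation}\label{equiv}
\hat\theta=\rho(Y),\qquad\psi=\langle q,\E_\tau\zeta\rangle+\Theta(\hat\theta).
\end{equation}
Thus $Y$ determines $u$, and $Y$ is a fixed point of
$$
F(Y)=\langle e,\zeta\rangle+\langle q,\E_\tau\zeta\rangle-\sum_l\alpha_l\rho_l(Y)+\Theta(\rho(Y)).
$$
Since $|\chi_l|\le\gamma_l$, condition (\ref{gain}) gives
$$
|F(Y)-F(Y')|\le\sum_l\frac{\gamma_l}2|\rho_l(Y-Y')|\le\frac12\sum_{l,j}|\Delta_{lj}(Y-Y')|.
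$$
Lemma \ref{L:fix} shows that there is at most one solution.

Conversely, on the original space, let $Y$ be the fixed point. Define $u$ by (\ref{equiv}) and (\ref{law}). It belongs to $\U^c$; let $x$ be its state. Then $\langle e,\zeta-\int_0^Tbu\,dt\rangle=F(Y)=Y$. The same two identities for $y$ now turn (\ref{equiv}) back into (\ref{read}) and (\ref{psi}). So $x$ is a closed-loop solution.

{\it Step 3: Accuracy.} Take $(w,\zeta)=(W_i,\xi_i)$, keep $K$ fixed, and let $h\downarrow0$. For each fixed $X\in L^2$, we claim that, in $L^2$,
\begin{equation}\label{local}
\Delta_{lj}X\to0,\qquad
\Delta_{lj}(c_{l'j'}X)-\mathbf 1_{\{(l,j)=(l',j')\}}c_{lj}\E_{t_l}X\to0,
\end{equation}
and that $\|\chi_lX\|\to\gamma_lK^{-1/2}\|X\|$.

Indeed, let $\mathcal N_h$ be generated by the increments of $W$ outside $\bigcup_l(t_l,t_l+mKh)$. The $c_{lj}$ are independent symmetric signs, independent of $\mathcal N_h$. If $X$ is $\mathcal N_h$-measurable, all three relations are equalities, by independence of increments. In general $\E[X\mid\mathcal N_h]\to X$, since $\mathcal N_h$ increases to $\F_T$, and the operators involved are bounded uniformly in $h$. This proves the claim.

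Define
$$
\psi^\circ=\sum_l\chi_l\E_\tau X_l=\langle q,\E_\tau\xi_i\rangle+\Theta(\theta),\qquad
Y^\circ=\langle e,\xi_i\rangle-\sum_l\alpha_l\theta_l+\psi^\circ.
$$
The variables $\theta_l$ and $X_l$ do not depend on $h$. By (\ref{local}),
$$
\Delta_{lj}Y^\circ-\frac{\gamma_l}Kc_{lj}\theta_l\to0,\qquad\text{and hence}\qquad\rho_l(Y^\circ)\to\theta_l.
$$
It follows that $\|Y^\circ-F(Y^\circ)\|\le\sum_l\frac{\gamma_l}2\|\rho_l(Y^\circ)-\theta_l\|\to0$. The constant $C_{mK}$ in Lemma \ref{L:fix} is independent of $h$, so $\|Y-Y^\circ\|\to0$. By (\ref{equiv}), $\hat\theta\to\theta$ and $\psi-\psi^\circ\to0$ in $L^2$. Consequently,
$$
\limsup_{h\downarrow0}\|u-u^\circ\|\le\|v_*\|\,K^{-1/2}\sum_l\gamma_l\|X_l\|.
$$
The $\gamma_l$ do not depend on $K$. Choose $K$ large, and then $h$ small.
\end{proof}

Propositions \ref{P:upper} and \ref{P:lower} solve Problem \ref{P1}.

\begin{Theorem}\label{T:reach}
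Let Assumptions \ref{A1} and \ref{A3} hold. For every $N$ and every $\xi_i\in L^2(\F_T;\R^n)$, the closure of $\U_i^f$ in $\U^c$ is $\U_i^g$.
\end{Theorem}

\begin{Remark}
The closure does not depend on $A$ or $B$, and one scalar control direction suffices in any dimension. Assumption \ref{A3} cannot simply be omitted. If $B\equiv0$, the state can only be observed passively, and Example \ref{E2} shows that this may reveal strictly less than the intrinsic filtration.
\end{Remark}

\section{The asymptotic analysis}

For processes with deterministic initial values, write
$$
[y,y']=(Qy,y')+\langle Gy(0),y'(0)\rangle.
$$
Let $\Gamma,\eta$ stand for $\Gamma_1,\eta_1$ at positive times and for $\Gamma_0,\eta_0$ at time zero. For $v\in\U^c$, let $(x^v,z^v)$ solve (\ref{state}) with control $v$ and zero terminal value. The standard $L^2$ estimates for (\ref{state}), which bound $\sup_t\E|x(t)|^2+\sum_j\|z_j\|^2$, have constants independent of $N$. Define $H$ by
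$$
(Hv,w)=[x^v,x^w]+(Rv,w)+\sum_j(S_jz_j^v,z_j^w),\qquad\|v\|_H^2=(Hv,v).
$$
The Hessian $H_N$ of $\mathcal J_i$ in $u_i$ is obtained by replacing $x^v,x^w$ with $(I_n-\Gamma/N)x^v$, $(I_n-\Gamma/N)x^w$. Thus $r_0\le H,H_N\le C$ and $\|H_N-H\|\le C/N$. The gradient $D_i(u)$ of $\mathcal J_i$ in $u_i$ is given by
\begin{equation}\label{grad}
(D_i(u),w)=[x_i-\Gamma x^{(N)}-\eta,(I_n-\Gamma/N)x^w]+(Ru_i,w)+\sum_j(S_jz_{ij},z_j^w).
\end{equation}
Completing the square gives
\begin{equation}\label{regret}
2\mathcal E(u)=\max_i\big(H_N^{-1}D_i(u),D_i(u)\big).
\end{equation}

\begin{Lemma}\label{L:stab}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A4} hold. For $N\ge N_0$, there is a unique centralized Nash equilibrium $u^*$, and every centralized profile $u$ satisfies
$$
c\max_i\|u_i-u_i^*\|^2\le\mathcal E(u)\le C\max_i\|u_i-u_i^*\|^2.
$$
\end{Lemma}

\begin{proof}
For $v=u-u'$ and $\bar x=x^{v^{(N)}}$, formula (\ref{grad}) gives
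\begin{equation}\label{diff}
(D_i(u)-D_i(u'),w)=(Hv_i,w)-[\Gamma\bar x,x^w]-\tfrac1N[x^{v_i}-\Gamma\bar x,\Gamma x^w].
\end{equation}
By convexity and Assumption \ref{A4}, $\sum_i[x^{v_i},x^{v_i}]\ge N[\bar x,\bar x]\ge N[\Gamma\bar x,\bar x]$. Taking $w=v_i$ and summing, we get, for $N\ge N_0$,
$$
\sum_i(D_i(u)-D_i(u'),v_i)\ge\frac{r_0}2\sum_i\|v_i\|^2.
$$
By the Lax--Milgram theorem, $(D_i)_i$ has a unique zero $u^*$, which is the unique equilibrium by (\ref{regret}).

Now take $u'=u^*$. The last inequality gives $\|v^{(N)}\|\le C\max_i\|D_i(u)\|$. Then (\ref{diff}) with $w=v_i$ gives $\max_i\|v_i\|\le C\max_i\|D_i(u)\|$. The reverse inequality is immediate from (\ref{diff}), and (\ref{regret}) concludes the proof.
\end{proof}

The next theorem answers Problem \ref{P2}.

\begin{Theorem}\label{T:error}
Under Assumptions \ref{A1}--\ref{A3}, for every $N$,
$$
\epsilon_N(\xi)=\inf\{\mathcal E(u):u_i\in\U_i^g,\ i=1,\ldots,N\}.
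$$
If Assumption \ref{A4} also holds and $N\ge N_0$, then $c\,d_N^2\le\epsilon_N(\xi)\le C\,d_N^2$, where
$$
d_N^2=\max_i\E\int_0^T\big|u_i^*(t)-\E[u_i^*(t)\mid\G^i]\big|^2dt.
$$
\end{Theorem}

\begin{proof}
By (\ref{regret}), $\mathcal E$ is continuous, so the first assertion follows from Theorem \ref{T:reach}. The second follows from Lemma \ref{L:stab} by projecting $u_i^*$ onto $\U_i^g$.
\end{proof}

We next show that the error is typically zero. Let $\mu$ be a probability law on $\R^n$ with second moment at most $c_0$. The vectors $\xi$ with law $\mu^{\otimes N}$ form a closed subset $\mathcal X_\mu$ of $L^2(\F_T;\R^{nN})$.

\begin{Theorem}\label{T:generic}
Let $\mu$ be atomless. For all $\xi$ in a dense $G_\delta$ subset of $\mathcal X_\mu$, we have $\G^1=\cdots=\G^N=\F_T$. Under Assumptions \ref{A1}--\ref{A4} and for $N\ge N_0$, these data satisfy $\epsilon_N(\xi)=0$.
\end{Theorem}

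\begin{proof}
Let $O_{i,\varepsilon}$ be the set of $\xi\in\mathcal X_\mu$ such that
$$
\big\|W(T)-f\big(\xi_i,W_i(T)-W_i(\lambda T)\big)\big\|<\varepsilon
$$
for some Lipschitz $f$ and some $\lambda\in(0,1)$. This set is open. We show that it is dense.

Given $\xi=\Xi(W)$, put $\xi^\lambda=\Xi(\lambda^{-1/2}W(\lambda\,\cdot))$. This vector lies in $\mathcal X_\mu$ and is $\F_{\lambda T}$-measurable. Approximating $\Xi$ by bounded continuous functionals shows that $\xi^\lambda\to\xi$ as $\lambda\uparrow1$. Fix $\lambda$ close to one, with $\|W(T)-W(\lambda T)\|<\varepsilon/2$.

Partition $\R^n$ into countably many Borel cells $C_r$ of small diameter. An atomless probability on a standard Borel space is Borel isomorphic to Lebesgue measure on the unit interval \cite[Theorem 17.41]{Kechris}. So, for each cell of positive mass, there is a Borel bijection $\varphi_r:[0,1)\to C_r$ carrying Lebesgue measure to $\mu(\cdot\mid C_r)$. Let $U_0$ be a uniform variable that is a function of $W_i(T)-W_i(\lambda T)$, and let $\iota:\R^N\to[0,1)$ be a Borel injection. Put
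$$
U=U_0+\iota(W(\lambda T))\pmod 1.
$$
Then $U$ is uniform and independent of $\F_{\lambda T}$. Replace $\xi_i^\lambda$ by $\varphi_r(U)$ on $\{\xi_i^\lambda\in C_r\}$, and keep the other components. The new vector $\xi'$ belongs to $\mathcal X_\mu$ and is close to $\xi^\lambda$. The pair $(\xi_i',U_0)$ determines $U$, and hence $W(\lambda T)$. Approximating the resulting Borel function in $L^2$ by Lipschitz functions gives $\xi'\in O_{i,\varepsilon}$.

By Baire's theorem, $\bigcap_{i,m}O_{i,1/m}$ is a dense $G_\delta$. On it, $W(T)$ is $\G^i$-measurable for each $i$, and so is $W(t)=\E_tW(T)$. Thus $\G^i=\F_T$, and $d_N=0$ in Theorem \ref{T:error}.
\end{proof}

To treat the worst case, we recall the decoupling of \cite{LZ,SS1}. Let $\Sigma\ge0$ be the solution of the standard Riccati equation, and let $\Lambda$ solve the associated linear equation:
\begin{equation}\label{ric}
\begin{aligned}
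\dot\Sigma&=A\Sigma+\Sigma A^\top+\Sigma Q\Sigma-BR^{-1}B^\top,&\Sigma(T)&=0,\\
\dot\Lambda&=(A+\Sigma Q)\Lambda,&\Lambda(T)&=I_n.
\end{aligned}
\end{equation}
For a centered terminal value $\zeta$, let $\mathcal L\zeta$ minimize
$$
\mathcal J^0(u)=[x,x]+(Ru,u)+\sum_j(S_jz_j,z_j).
$$
Write $M(t)=\E_t\zeta=\sum_j\int_0^t\sigma_jdW_j$. Then
\begin{equation}\label{opt}
\begin{aligned}
\mathcal L\zeta&=-R^{-1}B^\top p,\qquad x=\Sigma p+\Lambda M,\qquad z_j=(I_n+\Sigma S_j)^{-1}\Lambda\sigma_j,\\
dp&=-\big[A^\top p+Q(\Sigma p+\Lambda M)\big]dt-\sum_jS_jz_jdW_j,\qquad p(0)=0.
\end{aligned}
\end{equation}
Indeed, It\^o's formula shows that $x$ solves the state equation with $x(0)=0$. Applied to $\langle p,x^w\rangle$, it shows that the gradient of $\mathcal J^0$ vanishes.

Let $\mathcal L_{\hat S}$ be the same operator with every $S_j$ replaced by one bounded function $\hat S\ge0$, and let $\hat z_j$ be its integrands. Both operators are linear and bounded uniformly in $N$. The equation for $p$ is now driven by $M$ alone, so
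\begin{equation}\label{adapted}
\mathcal L_{\hat S}\zeta\ \text{ is adapted to the filtration generated by }M.
\end{equation}
Subtracting the two stationarity conditions gives
\begin{equation}\label{mismatch}
\big(H(\mathcal L_{\hat S}\zeta-\mathcal L\zeta),w\big)=\sum_j\big((S_j-\hat S)\hat z_j,z_j^w\big).
\end{equation}

When $n=1$, put $S_-=\min_{j\le N}S_j$, $S_+=\max_{j\le N}S_j$, $a_\pm=1+\Sigma S_\pm$, and
\begin{equation}\label{kappa}
\kappa(t)=\frac{\Lambda^2\Sigma\,(S_+-S_-)^2}{a_+a_-(\sqrt{a_+}+\sqrt{a_-})^2}(t),\qquad
\kappa_N=\operatorname*{ess\,sup}_{t\in[0,T]}\kappa(t).
\end{equation}
By Assumption \ref{A3}, $\Sigma(t)>0$ for $t<T$, and then $\kappa=\Lambda^2\Sigma^{-1}(a_-^{-1/2}-a_+^{-1/2})^2$. So $\kappa_N$ is nondecreasing in $N$, and it vanishes if and only if $S_1=\cdots=S_N$ a.e.

\begin{Theorem}\label{T:worst}
Let Assumptions \ref{A1}--\ref{A4} hold, and let $N\ge\max(N_0,3)$.

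(i) For all terminal data,
$$
\epsilon_N(\xi)\le C\Big(\frac1N+\max_{j\le N}\|S_j-S_1\|_\infty^2\Big).
$$

(ii) If $n=1$ and $0<\nu\le c_0$, then
$$
\sup_{\xi:\ \operatorname{Var}\xi_1=\nu}\epsilon_N(\xi)=\frac\nu2\,\kappa_N+O(N^{-1/2}).
$$
The lower bound holds already for centered Gaussian data.
\end{Theorem}

\begin{proof}
{\it Step 1: A formula for the gradient.} By Assumption \ref{A4} and the Lax--Milgram theorem, there is a deterministic control $u_0$, with state $x_0$ and $x_0(T)=\E\xi_1$, such that
$$
[x_0-\Gamma x_0-\eta,x^w]+(Ru_0,w)=0
$$
for all deterministic $w$. Since $\E x^w=x^{\E w}$, this holds for all $w\in\U^c$. Put $\zeta_i=\xi_i-\E\xi_i$ and $\bar u_i=u_0+\mathcal L\zeta_i$. Subtracting the stationarity conditions of $u_0$ and $\mathcal L\zeta_i$ from (\ref{grad}), we find, for any profile $u$,
\begin{equation}\label{grad2}
\begin{aligned}
(D_i(u),w)={}&(H(u_i-\bar u_i),w)-[\Gamma(x^{(N)}-x_0),x^w]\\
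&-\tfrac1N[x_i-\Gamma x^{(N)}-\eta,\Gamma x^w].
\end{aligned}
\end{equation}

{\it Step 2: Upper bounds.} Take $u_i=u_0+\mathcal L_{\hat S}\zeta_i$, which lies in $\U_i^g$ by (\ref{adapted}). Then $x^{(N)}-x_0$ is the state of $\mathcal L_{\hat S}\zeta^{(N)}$, and $\|\zeta^{(N)}\|^2\le c_0/N$. Theorem \ref{T:error}, (\ref{regret}) and (\ref{grad2}) give
\begin{equation}\label{upper}
\sqrt{2\epsilon_N(\xi)}\le\max_i\|\mathcal L_{\hat S}\zeta_i-\mathcal L\zeta_i\|_H+CN^{-1/2}.
\end{equation}
With $\hat S=S_1$, formula (\ref{mismatch}) proves (i).

Now let $n=1$. Taking $w=\mathcal L_{\hat S}\zeta-\mathcal L\zeta$ in (\ref{mismatch}) and using (\ref{opt}), we get
\begin{equation}\label{exact}
\|\mathcal L_{\hat S}\zeta-\mathcal L\zeta\|_H^2=\E\int_0^T\sum_j\sigma_j^2\,\frac{\Lambda^2\Sigma\,(S_j-\hat S)^2}{(1+\Sigma\hat S)^2(1+\Sigma S_j)}\,dt.
\end{equation}
Choose
$$
\lambda=\frac{\sqrt{a_+}}{\sqrt{a_+}+\sqrt{a_-}},\qquad\hat S=\lambda S_-+(1-\lambda)S_+,
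$$
so that $1+\Sigma\hat S=\sqrt{a_+a_-}$. The fraction in (\ref{exact}) is convex in $S_j$ and equals $\kappa(t)$ at both $S_-$ and $S_+$. Hence (\ref{exact}) is at most $\nu\kappa_N$, and (\ref{upper}) gives the upper bound in (ii).

{\it Step 3: The extremal data.} We may assume $\kappa_N>0$. Let $0<\delta<\kappa_N$. After relabelling the agents together with their noises, there is a set $\mathcal T\subset[0,T]$ of positive measure on which $\kappa\ge\kappa_N-\delta$, $S_2=S_-$ and $S_3=S_+$. Define an $N$-dimensional Brownian motion $V$ by
$$
dV_1=\sqrt\lambda\,dW_2+\sqrt{1-\lambda}\,dW_3,\qquad dV_2=\sqrt{1-\lambda}\,dW_2-\sqrt\lambda\,dW_3,
$$
$V_3=W_1$, and $V_i=W_i$ for $i\ge4$. Put $\xi_i=\sqrt{\nu/|\mathcal T|}\int_{\mathcal T}dV_i$. These are i.i.d.\ centered Gaussian variables of variance $\nu$. A $\sigma$-field generated by some of the coordinates of $V$ is stable under every $\E_t$. Hence $\G^1\subset\sigma(W_1,V_1)$, and $\G^i=\sigma(W_i)$ for $i\ge4$.

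For the terminal value $\xi_1$ and a control $v$ adapted to $V_1$, the martingale part of the state is an integral against $V_1$. So $\mathcal J^0(v)$ is unchanged if all weights are replaced by $\tilde S=\lambda S_2+(1-\lambda)S_3$. By (\ref{adapted}), $\mathcal L_{\tilde S}\xi_1$ therefore minimizes $\mathcal J^0$ among such controls. Also $\mathcal J^0(v)-\mathcal J^0(\mathcal L\xi_1)=\|v-\mathcal L\xi_1\|_H^2$, and $\tilde S=\hat S$ on $\mathcal T$. Thus (\ref{exact}) gives
\begin{equation}\label{dist}
\|v-\mathcal L\xi_1\|_H^2\ge\frac\nu{|\mathcal T|}\int_{\mathcal T}\kappa\,dt\ge\nu(\kappa_N-\delta)
\end{equation}
for every $v$ adapted to $V_1$.

{\it Step 4: The lower bound.} Let $u_i\in\U_i^f\subset\U_i^g$ for all $i$. We may assume $\mathcal E(u)\le\nu\kappa_N/2\le C$. Since $\|\bar u_i\|\le C$ and $\mathcal E(\bar u)\le C$, Lemma \ref{L:stab} gives $\max_i\|u_i\|\le C$.

Define the projection $\pi X=\E[X\mid W_2,W_3]-\E X$. It commutes with every $\E_t$, so $x^{\pi v}=\pi x^v$. Moreover, $z_j^{\pi v}=\E[z_j^v\mid W_2,W_3]$ for $j=2,3$, and $z_j^{\pi v}=0$ otherwise. Hence $\pi$ is also orthogonal for the inner product of $H$. Test (\ref{grad2}) with
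$$
w=\pi(u_1-\bar u_1)=\pi u_1-\mathcal L\xi_1.
$$
The control $\pi u_1$ is adapted to $V_1$, because $W_1$ is independent of $(W_2,W_3)$. So (\ref{dist}) applies to $\|w\|_H$. Further, $\pi x_i=0$ for $i\ge4$, so $\pi(x^{(N)}-x_0)=\frac1N\sum_{i\le3}\pi x_i$. Therefore
$$
(D_1(u),w)\ge\|w\|_H^2-CN^{-1}\|w\|_H.
$$
By (\ref{regret}), the left side is at most $\sqrt{2\mathcal E(u)}\,(1+C/N)\|w\|_H$. We conclude that
\begin{equation}\label{lower}
\sqrt{2\epsilon_N(\xi)}\ge\sqrt{\nu(\kappa_N-\delta)}-C/N,
\end{equation}
with $C$ independent of $\delta$. Letting $\delta\downarrow0$ proves (ii).
\end{proof}

\section{Numerical examples}

We use the coefficients of \cite[Section 5]{SS1}:
$$
T=1,\quad A=0.1,\quad B=2,\quad Q=1,\quad R=5,\quad G=2,\quad\Gamma_1=0.5,\quad\Gamma_0=\eta_0=\eta_1=1.
$$
Assumptions \ref{A1}, \ref{A3} and \ref{A4} hold. In all three examples $N$ is large and $\xi$ is a standard Gaussian vector. No simulation is needed. If $Q$ is replaced by $q>0$, then (\ref{ric}) is solved by $\Sigma=X/P$ and $\Lambda=1/P$, where $\omega=\sqrt{0.01+0.8q}$ and
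\begin{equation}\label{XP}
X=0.8\,\frac{\sinh\omega(1-t)}\omega,\qquad P=\cosh\omega(1-t)+0.1\,\frac{\sinh\omega(1-t)}\omega.
\end{equation}

\begin{Example}\label{E1}
Let $S_j=1$ and $\xi_i=W_i(1)$, as in \cite{SS1}. Then $c/N\le\epsilon_N(\xi)\le C/N$.
\end{Example}

The upper bound is Theorem \ref{T:worst}(i). For the lower bound we prove a stronger fact, which is used again below. Suppose that $\xi$ is standard Gaussian and $\E_t\xi_j=W_j(t)$ for all $j$ and $t\le1/2$. Then
\begin{equation}\label{passive}
\mathcal E(u)\ge c/N\quad\text{whenever $u_1$ is adapted to $W_1$ on $[0,1/2]$}.
\end{equation}

Let $\mathcal L^q$ denote $\mathcal L$ with $Q=q$; by (\ref{opt}), it does not depend on $G$. Put $q_1=1-\frac1{2N}$ and $q_2=q_1/2$. Average the equations $D_i(u^*)=0$, and subtract the average from each of them. The results are the optimality conditions of single-agent problems with state weights $q_2$ and $q_1$. Hence
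$$
u_1^*=\E u_1^*+\mathcal L^{q_1}\xi_1+(\mathcal L^{q_2}-\mathcal L^{q_1})\xi^{(N)}.
$$
By (\ref{opt}), $\mathcal L^q\zeta(t)=\int_0^tk_q(t,s)dM(s)$, with a kernel continuous in $(q,t,s)$ and
$$
k_q(t,t)=\frac2{5(P+X)(t)}.
$$
By (\ref{XP}), this is strictly decreasing in $q$ for $t<1$. The contributions of $W_2,\ldots,W_N$ are orthogonal to every function of $W_1$, so
$$
\|u_1-u_1^*\|^2\ge\frac{N-1}{N^2}\int_0^{1/2}\!\!\int_0^t(k_{q_2}-k_{q_1})^2(t,s)\,ds\,dt\ge\frac cN.
$$
Lemma \ref{L:stab} gives (\ref{passive}). In Example \ref{E1} we have $\G^1=\sigma(W_1)$, so (\ref{passive}) applies to every well-posed law.

\begin{Example}\label{E2}
Let $S_j=1$ and $0<\delta\le1/2$. Put $s_r=1-\delta/r$. Let $(j_r,a_r)_{r\ge1}$ list each element of $\{1,\ldots,N\}\times\mathbb Q$ infinitely often. Set
$$
\varsigma(t)=\begin{cases}1,&t\le s_1,\\ \sgn\big(W_{j_r}(s_r)-a_r\big),&s_r<t\le s_{r+1},\end{cases}
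\qquad\xi_i=\int_0^1\varsigma\,dW_i.
$$
Then $\|\xi_i-W_i(1)\|^2\le4\delta$ and $\epsilon_N(\xi)=0$.
\end{Example}

By L\'evy's theorem, $\int_0^\cdot\varsigma\,dW$ is a Brownian motion, so $\xi$ is standard Gaussian. The covariation of $\E_t\xi_i$ with $W_i$ is $\int_0^t\varsigma\,ds$. Hence every sign in the definition is $\G^i$-measurable. Letting $r\to\infty$ with $(j_r,a_r)=(j,a)$ recovers $\sgn(W_j(1)-a)$. Thus $W(1)$, and then $W(t)=\E_tW(1)$, is $\G^i$-measurable. Theorem \ref{T:error} gives $\epsilon_N(\xi)=0$.

Up to time $1-\delta$, however, the uncontrolled state is the same as in Example \ref{E1}. By (\ref{passive}), strategies adapted to $W_i$ and the uncontrolled state have error at least $c/N$. The same holds for laws $u_i=\Theta(t)x_i+v_i$ with $\Theta$ bounded and deterministic and $v_i\in\U_i^d$, since their states are adapted to $W_i$ on $[0,1/2]$. The improvement comes from the probing in Proposition \ref{P:lower}.

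\begin{Example}\label{E3}
Let $S_3=5$ and $S_j=1$ for $j\ne3$. For every large $N$, there are standard Gaussian data with $\epsilon_N(\xi)\ge0.09$.
\end{Example}

Here $q=1$, $\omega=0.9$ and $\kappa=X^{-1}\big((P+X)^{-1/2}-(P+5X)^{-1/2}\big)^2$. At the time when $e^{0.9(1-t)}=4/3$, we have $X=7/27$ and $P=29/27$, so $\kappa=81/448$. By continuity, $\kappa_N/2\ge81/896>0.09$. Now apply (\ref{lower}) with $\nu=1$ and $\delta$ small.

\section{Conclusion}

We have shown that, when the control acts arbitrarily close to the terminal time, decentralized feedback in a linear BSDE reaches exactly the intrinsic filtration, up to closure. For monotone backward LQ games with large $N$, this determines the least Nash error up to constants. The rate $O(N^{-1/2})$ of \cite{SS1} can then be improved to $O(1/N)$ for common weights, and to an arbitrarily small error for generic data with an atomless law. In the scalar case with unequal weights, no vanishing rate holds for all data.

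We do not claim that the infimum $\epsilon_N(\xi)$ is attained. Our laws use exact observations of the state, and we give no bound on their gains or sampling rates. Three questions remain: (i) what error is possible with bounded gains or noisy observations; (ii) which controls can be reached without the agent's own noise as a source of coins; (iii) how the characterization changes when the state average enters the dynamics.

\end{document}
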